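\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newenvironment{pf}{\par\noindent{\em Proof:} }{\hfill$\Box$\par}

\newcommand{\mE}{{\mathbb E}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mH}{{\mathbf H}}
\newcommand{\mmW}{{\mathbb W}}
\newcommand{\mmQ}{{\mathbb Q}}
\newcommand{\mmF}{{\mathbb F}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\go}[2]{\xrightarrow{\;#1,\;#2\;}}

\begin{document}
\title{One-body control of interacting particles:\\ attaining the limits of finite-time thermodynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ overdamped Brownian particles in $\mR^d$, $d\ge2$, coupled by analytic pair potentials with bounded second derivatives and a connected interaction graph. The control is a time-varying external field, common to all particles of a species, whose height and spatial resolution are not restricted. The work needed to pass between two $N$-body distributions in time $t_f$ is at least the free energy difference plus $W_2^2/t_f$, where $W_2$ is the Wasserstein distance. The known protocols that attain this bound use, in general, $N$-body potentials. We show that external fields suffice. For any two densities with finite entropy and variance that respect the symmetry of the particles, the bound is approached, with vanishing terminal error, as the coupling grows or the temperature falls. At any fixed coupling and temperature the transition can be made reversible in the limit of long duration. For bounded densities with finite Fisher information and third moments, the excess work is then $O(t_f^{-1}\log^5t_f)$, which is optimal up to the logarithm. In particular, the free energy stored in the correlations of a symmetric state can be extracted in full. For bounded interaction forces we prove a converse, which shows that the Wasserstein bound is in general not attained at fixed coupling and temperature.
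\end{abstract}

\section{Introduction}
Thermodynamics was built for an operator who acts on a body from the outside. One can move a piston or apply a field, but one cannot redesign the forces between molecules. The modern theory of small systems \cite{Sei12} has extended the second law to arbitrary non-equilibrium distributions and has sharpened it for transitions of finite duration. In showing that the resulting bounds are tight, however, it grants the operator complete command of the Hamiltonian. For one colloidal particle this means a programmable external field. For $N$ particles it means an arbitrary function of all $N$ positions. The purpose of this paper is to decide whether the bounds remain tight for an operator who controls only the external field.

Specifically, we consider $N\ge2$ particles with positions $x_i\in\mR^d$, $d\ge 2$. We write $n=Nd$ and $x=(x_1,\dots,x_N)$. Particle $i$ belongs to a species $\alpha_i$; the particles may be all identical, all different, or anything in between. The dynamics are
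\begin{align}
dx(t)&=-\nabla\mH_t(x(t))\,dt+\sqrt{2k_BT}\,dw(t),\label{eq:sde}\\
\mH_t(x)&=\lambda U(x)+\sum_{i=1}^N h_{\alpha_i}(t,x_i),\qquad
U(x)=\sum_{i<j}u_{\alpha_i\alpha_j}(x_i,x_j),\label{eq:H}
\end{align}
where $w$ is a standard Wiener process, $T$ is the temperature and $k_B$ is the Boltzmann constant. The coupling $\lambda>0$ is constant in time. The pair potentials $u_{\alpha\alpha'}(y,z)=u_{\alpha'\alpha}(z,y)$ are given, and throughout they are real analytic with bounded second derivatives. Harmonic springs and Gaussian cores are examples. The {\em interaction graph} joins $i$ and $j$ when $\nabla_y\nabla_zu_{\alpha_i\alpha_j}\not\equiv0$. The external fields $h_\alpha$ are the controls. They are scheduled in advance, without feedback.

When the entire Hamiltonian is at our disposal, the least average work for a transition from a density $\rho_0$ to a density $\rho_f$ in time $t_f$ is
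\begin{equation}\label{eq:bound}
\Delta\mmF+\frac1{t_f}W_2(\rho_0,\rho_f)^2,
\end{equation}
where $\Delta\mmF$ is the change in free energy. This is due to Aurell et al.\ \cite{AMM11,AGMMM12}, following the examples of Schmiedl and Seifert \cite{SchSei07}. Chen, Georgiou and Tannenbaum \cite{CGT} developed the multivariable theory from the viewpoint of control, and they proposed the study of the same problem under constraints on the Hamiltonian \cite[Section IV]{CGT}. Their optimal Hamiltonian contains the logarithm of the joint density and, in general, couples all the coordinates.

In control terms, the constraint \eqref{eq:H} is severe. A density on $\mR^{Nd}$ is to be steered by functions on $\mR^d$, and a typical density is not the equilibrium of any admissible Hamiltonian. One might therefore expect a loss that persists however slowly the system is driven. We prove that there is none. Let the interaction graph be connected, and let $\rho_0,\rho_f$ have finite entropy and variance and be symmetric under the exchange of identical particles. With the target reached up to an arbitrarily small error, our results are as follows.
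\begin{itemize}
\item The bound \eqref{eq:bound} is attained to any prescribed accuracy, except that $t_f$ is shortened by a delay proportional to $k_BT/\lambda^2$ (Theorem \ref{thm:main}, for $\lambda\ge k_BT$). If the number $\lambda$ may be chosen, the constrained infimum is exactly \eqref{eq:bound} (Theorem \ref{thm:exact}).
\item For any fixed $\lambda$ and $T$, the least excess work tends to zero as $t_f\to\infty$. It is $O(t_f^{-1}\log^5t_f)$ for bounded densities with finite Fisher information and third moments (Theorem \ref{thm:rate}).
\item If $\nabla U$ is bounded, a time proportional to $k_BT/\lambda^2$ is necessary to create correlations, and at fixed $\lambda$ and $T$ the dissipation can exceed $W_2^2/t_f$ by an arbitrarily large factor (Theorem \ref{thm:converse}).
\end{itemize}
As in \cite{AGMMM12} and in the general result of \cite{CGT}, no bound is placed on the height or the spatial resolution of the fields. Our protocols use this freedom heavily.

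The closest earlier work concerns the second law under restricted control. Kolchinsky and Wolpert \cite{KW21} bounded the extractable work under symmetry and modularity constraints. They showed that their bound is attained when a suitable curve of admissible equilibria exists, which is generally not so here. We show that it is nevertheless attained (Theorem \ref{thm:free}). The loss incurred by operating separately on correlated subsystems was quantified in \cite{BMC18}. For spin systems with fixed interactions and local fields, in a model where contact with the bath thermalizes the whole system, irreversibility is in general unavoidable \cite{WGE16,LWEG18}. Limited control in finite time has been treated numerically \cite{ZhoDeW22} and by geometric methods for jump processes \cite{SawSiv26}. For interacting particles there are results in the mean-field limit \cite{Che21}, for a shared harmonic trap \cite{Trap26}, and for individually trapped particles at low noise, where optimal trajectories are straight lines \cite{MSLB26}. These works do not treat the cost of steering an arbitrary joint distribution.

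The idea of the proof is that barriers can hold a particle in one of many small compartments, so that its position serves as a memory. The interaction forces let these memories exchange information, and we arrange for the exchange to be almost reversible. The particles thereby agree on a destination drawn from an optimal transport plan, travel there along straight lines, and erase what they have learned. The erasure follows Bennett's method of undoing a computation \cite{Ben73}. There is also an analogy with the universality of a fixed entangling interaction in quantum control \cite{DNBT02}, where dissipation plays no role.

The paper is organized as follows. Section \ref{sec:pre} collects the background. The control problem and the main construction are in Section \ref{sec:reg}. Section \ref{sec:second} draws the consequences for the second law, and Section \ref{sec:converse} proves the converse. Section \ref{sec:free} removes the terminal constraint and gives two case studies.

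\section{Preliminaries}\label{sec:pre}

\subsection{Stochastic thermodynamics}
A {\em protocol} is a family of fields $h_\alpha(t,y)$ on $[0,t_f]\times\mR^d$ that are compactly supported in $y$ and smooth except for finitely many jumps in $t$. The drift in \eqref{eq:sde} is then globally Lipschitz. We write $\rho(t)$ for the density of $x(t)$.

As in \cite{SchSei07,CGT}, the Hamiltonian may jump from a prescribed $\mH_0$ at the start and to a prescribed $\mH_f$ at the end. These are $C^1$ functions whose gradients grow at most linearly. The average work and the average heat released to the bath are
\begin{equation}\label{eq:WQ}
\mmW=\mE\int_{0^-}^{t_f^+}\partial_t\mH_t(x(t))\,dt,\qquad
\mmQ=\mmW-\mE\,\mH_f(x(t_f))+\mE\,\mH_0(x(0)),
\end{equation}
where the integral includes the jumps. The heat does not depend on $\mH_0,\mH_f$, and it is additive when protocols are concatenated.

A {\em state} is a probability density on $\mR^n$ with finite second moment and finite entropy $S(\rho)=-k_B\int\rho\log\rho$. A function is {\em symmetric} if it is invariant under permutations of particles within each species. Every protocol preserves the symmetry of a state. If all species are different, symmetry is no restriction. The free energy is $\mmF(\rho;\mH)=\int\mH\rho-TS(\rho)$, and we put
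\[
\Delta S=S(\rho_f)-S(\rho_0),\qquad \Delta\mmF=\mmF(\rho_f;\mH_f)-\mmF(\rho_0;\mH_0).
\]
Relative entropy is denoted by $D(\cdot\|\cdot)$, and Fisher information by $J(\rho)=\int|\nabla\rho|^2/\rho$.

\subsection{Optimal mass transport}
The quantity $W_2(\rho,\rho')^2$ is the least value of $\mE|X-X'|^2$ over couplings of $\rho$ and $\rho'$. We use the following facts \cite{Vil03,AGS08}. Convergence in $W_2$ is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth. The entropy is upper semicontinuous in $W_2$, and displacement convexity gives
\begin{equation}\label{eq:HWI}
S(\rho')\le S(\rho)+k_BJ(\rho)^{1/2}\,W_2(\rho,\rho').
\end{equation}
The Fokker--Planck equation of \eqref{eq:sde} is a continuity equation with velocity $v=-\nabla\mH_t-k_BT\nabla\log\rho(t)$. For an initial state $\rho_0$, the dissipated work satisfies \cite{AGMMM12,CGT}
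\begin{equation}\label{eq:diss}
\mmW_{\rm diss}:=\mmQ+T\big(S(\rho(t_f))-S(\rho_0)\big)=\int_0^{t_f}\mE|v|^2\,dt\ \ge\ \frac1{t_f}W_2(\rho_0,\rho(t_f))^2 .
\end{equation}

\section{Regulation via external fields}\label{sec:reg}

\begin{problem}\label{pro:main}
Given $U$, symmetric states $\rho_0,\rho_f$, and a duration $t_f$, minimize the work over protocols that steer \eqref{eq:sde}--\eqref{eq:H} from $\rho_0$ to within a distance $\eps$ of $\rho_f$ in $W_2$.
\end{problem}

By \eqref{eq:WQ}, it suffices to study the heat. Our main result is the following.

\begin{thm}\label{thm:main}
Let $d\ge2$, let the interaction graph be connected, and let $\rho_0,\rho_f$ be symmetric states. For every $\eps>0$ there is a constant $A$, depending only on $U,\rho_0,\rho_f,\eps$, with the following property. Whenever $\lambda\ge k_BT$ and $t_f>Ak_BT/\lambda^2$, there is a protocol with $W_2(\rho(t_f),\rho_f)\le\eps$ and
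\begin{equation}\label{eq:main}
\mmQ\le -T\Delta S+\frac{\big(W_2(\rho_0,\rho_f)+\eps\big)^2}{t_f-Ak_BT/\lambda^2}+\eps k_BT .
\end{equation}
\end{thm}

A constant factor can be moved from $\lambda$ into $U$, so the theorem also applies to each fixed weak coupling. The rest of this section is devoted to the proof. Dividing energies by $k_BT$ and multiplying time by $k_BT$, we may assume that $k_B=T=1$ and $\lambda\ge1$.

\subsection{Moves and relaxations}
For densities $\rho,\rho'$ with finite second moments, we write
\[
\rho\go{\tau}{q}\rho'
\]
if, for every $\delta>0$, some protocol of duration $\tau$ takes $\rho$ to within $\delta$ of $\rho'$ in $W_2$ with heat at most $q+\delta$. This relation is closed under limits of $\rho'$ and $q$. Such transitions can also be composed, and their durations and heats add. Indeed, for a fixed protocol, the heat and the terminal law depend continuously on the initial law in $W_2$. One therefore selects the second protocol first, and then makes the first one sufficiently accurate.

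We need an estimate that does not involve the size of the fields. If they are supported in $\{|y|\le R\}$, $R\ge1$, then
\begin{equation}\label{eq:mom}
\mE\Big\{\sup_{t\le\tau}|x(t)|^p\,\Big|\,x(0)\Big\}\le C\big(R^p+|x(0)|^p\big),\qquad p=2,4,
\end{equation}
where $C$ depends only on $\lambda,U,\tau$. To see this, take a smooth map $\chi:\mR^d\to\mR^d$ that vanishes for $|y|\le R$, is the identity for $|y|\ge2R$, and has first and second derivatives bounded independently of $R$. The fields do not appear in the It\^o differential of $\chi(x_i)$, and the inequalities of Doob and Gronwall give \eqref{eq:mom}.

The first lemma says that a moving grid of thin barriers makes the particles follow a prescribed flow, regardless of the noise and the interactions. The mechanism is the suppression of diffusion in a periodic potential \cite{LifJac62}. The point is that it costs no additional heat.

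\begin{lemma}\label{lem:flow}
Let $\phi_\alpha(t,y)$ be smooth on $[0,\tau]\times\mR^d$ and compactly supported in $y$. Put $\phi(t,x)=\sum_i\phi_{\alpha_i}(t,x_i)$, and let $\Psi_t$ be the flow of $\nabla\phi$. Then every density $\rho$ with finite second moment satisfies $\rho\go{\tau}{q}(\Psi_\tau)_\#\rho$, where
\[
q=\int\Big(\int_0^\tau|\partial_t\Psi_t|^2dt-\log\det D\Psi_\tau\Big)\rho\,dx .
\]
\end{lemma}

\begin{pf}
Take $R\ge1$ so that the $\phi_\alpha$ are supported in $\{|y|\le R\}$. For $\delta>0$, choose a smooth $\delta$-periodic function $\gamma:\mR\to(0,1]$ whose averages over a period satisfy
\[
\langle-\log\gamma\rangle\le\delta,\qquad \bar\gamma:=\langle1/\gamma\rangle^{-1}\le\delta .
\]
A dip to the value $e^{-M}$ on a fraction of order $M^{-2}$ of the period will do, with $M$ large. Let
\[
B(x)=-\sum_{i=1}^N\chi_R(x_i)\sum_{l=1}^d\log\gamma(x_i^l)\ \ge0,
\]
where $0\le\chi_R\le1$ is smooth, equals one for $|y|\le2R$, and vanishes for $|y|\ge3R$. By averaging over the translates of $\gamma$, we can select one for which $\int B\rho\le n\delta$. Let $g_t$ be the density of $(\Psi_t)_\#(e^{-B}dx)$. It is a product of one-body factors, so
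\[
\mH_t=\lambda U-\phi-\log g_t
\]
defines a protocol. We compute its work with $\mH_0=\mH_f=\lambda U$ as boundary Hamiltonians.

We have $-\partial_t\log g_t=\Delta\phi+\nabla\phi\cdot\nabla\log g_t$, and It\^o's formula gives
\[
\mE\{\Delta\phi+\nabla\phi\cdot\nabla\log g_t\}=\frac{d}{dt}\mE\phi-\mE\{\partial_t\phi+|\nabla\phi|^2-\lambda\nabla\phi\cdot\nabla U\}.
\]
Adding the two jumps and using $B\ge0$ at the final time, we obtain
\begin{equation}\label{eq:workflow}
\begin{split}
\mmW\le{}& n\delta+2\big[\mE\phi\big]_0^\tau-\mE\log\det D\Psi_\tau\big(\Psi_\tau^{-1}x(\tau)\big)\\
&-\int_0^\tau\mE\{2\partial_t\phi+|\nabla\phi|^2-\lambda\nabla\phi\cdot\nabla U\}\,dt .
\end{split}
\end{equation}
The functions averaged here do not depend on $\delta$ or $R$. If the law of $x(t)$ is replaced by $(\Psi_t)_\#\rho$, the right side becomes $n\delta+q+\lambda[\mE U]_0^\tau$, as required. It remains to justify this replacement.

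Let $\rho^R$ be the restriction of $\rho$ to $\{|x|\le R\}$. We claim that the solution issued from $\rho^R$ converges weakly to $(\Psi_t)_\#\rho^R$ as $\delta\to0$, for each $t$. Given the claim, \eqref{eq:mom} with $p=4$ extends the convergence to functions of quadratic growth, boundedly in $t$. By \eqref{eq:mom} with $p=2$, the rest of $\rho$ contributes at most $C\int_{|x|>R}|x|^2\rho$. The lemma follows on letting $\delta\to0$ and then $R\to\infty$.

Markov evolutions contract $L^1$. In proving the claim we may therefore truncate $\rho^R$ so that it is bounded, and then start from $\rho^Rg_0$, which differs from it by at most $n\delta$ in $L^1$. By \eqref{eq:mom}, the probability of leaving a large ball is small uniformly in $\delta$, so we may also replace $U$ by a compactly supported function. Put $\mu_t=g_te^{-\lambda U}$ and $f=\rho(t)/\mu_t$. The Fokker--Planck equation reads
\[
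\partial_t\rho+\nabla\cdot(\rho\nabla\phi)=\nabla\cdot(\mu\nabla f),
\]
and it implies
\[
\frac d{dt}\int f^2\mu=-2\int|\nabla f|^2\mu+\lambda\int(\nabla\phi\cdot\nabla U)f^2\mu .
\]
Hence $\int_0^\tau\!\int|\nabla f|^2\mu\le C$, uniformly in $\delta$.

Let $\Theta:\mR^n\to\mR^n$ act on each scalar coordinate by $y\mapsto\int_0^y\bar\gamma/\gamma$. It moves each coordinate by at most $\delta$. For smooth $\zeta$ supported in $\{|x|<3R/2\}$, the function $\zeta_t=\zeta\circ\Theta\circ\Psi_t^{-1}$ is constant along the flow, so
\[
\frac d{dt}\int\zeta_t\,\rho(t)=-\int\mu\,\nabla f\cdot\nabla\zeta_t .
\]
On $\{|x|\le2R\}$ we have $g_0\le\gamma(x_i^l)$ for every $i,l$. A change of variables gives, for small $\delta$,
\[
\int|\nabla\zeta_t|^2\mu\le C\sum_{i,l}\int_{|x|\le2R}\frac{\bar\gamma^2}{\gamma(x_i^l)}\,dx\le C\bar\gamma\le C\delta .
\]
By Cauchy--Schwarz, $\int(\zeta\circ\Psi_t^{-1})\rho(t)\to\int\zeta\rho^R$. Taking $\zeta=1$ on $\{|x|\le R\}$ shows that no mass goes elsewhere. This proves the claim.
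\end{pf}

A {\em layout} assigns to each species finitely many closed axis-parallel boxes in $\mR^d$ with disjoint interiors. It is {\em separated} if the boxes of each species are disjoint. A density is {\em carried} by a layout if almost surely every particle lies in a box of its species. Given two layouts and a bijection between their boxes, the corresponding {\em move} $\Phi$ acts on each particle by the increasing, coordinatewise affine map of its box onto the image box.

\begin{lemma}\label{lem:move}
If $\rho$ is carried by the first layout of a move $\Phi$, then for every $\tau>0$,
\begin{equation}\label{eq:move}
\rho\go{\tau}{q}\Phi_\#\rho,\qquad q=\frac1\tau\int|\Phi(x)-x|^2\rho\,dx-\int\log\det D\Phi\;\rho\,dx .
\end{equation}
\end{lemma}

We call the two parts of $q$ the {\em kinetic term} and the {\em Jacobian term}.

\begin{pf}
We rearrange small pieces, as in the approximation of maps by diffeomorphisms \cite{BreGan03}. For each species, cut the boxes along a rectangular grid of mesh at most $\delta$ that contains all their faces. Choose an interior point in the image of each piece, so that the uniform straight motions from the centers of the pieces to these points never collide. A collision requires the difference of two end points to be parallel to the difference of two centers. Since $d\ge2$, almost every choice is acceptable. For small $\varkappa>0$, the pieces shrunk about their centers by the factor $\varkappa$ remain disjoint during these motions and end in the interiors of their images. We use three stages, of durations $\delta\tau$, $(1-2\delta)\tau$ and $\delta\tau$.

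First we shrink the pieces. On each coordinate this is an increasing map with slope $\varkappa$ and upward jumps at the cuts. Approximate it by smooth increasing maps that have slope at least $\varkappa$, displace points by at most $\delta$, and differ from it only near the cuts. The linear interpolation between the identity and such a coordinatewise map is the flow of a gradient, whose potential may be cut off far from the boxes. Lemma \ref{lem:flow} and a passage to the limit realize this stage with heat at most $n\delta/\tau-n\log\varkappa$.

Next we translate the shrunken pieces along their straight lines. Last, we expand each one, linearly in time, onto its image shrunk about its center by the factor $1-\delta$. In these two stages the pieces stay a positive distance apart. On each piece the velocity is coordinatewise affine, and hence a gradient. Thus Lemma \ref{lem:flow} applies again. As $\delta\to0$, the total heat tends to $q$ and the final law tends to $\Phi_\#\rho$.
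\end{pf}

The second elementary operation is a {\em relaxation}.

\begin{lemma}\label{lem:relax}
Let $\rho$ be carried by a separated layout. Let $\rho'$ be the law at time $\tau$ of the diffusion with Hamiltonian $\lambda U$, started from $\rho$, in which each particle is reflected at the walls of its box. Then $\rho\go{\tau}{q}\rho'$ with $q=\lambda\int U(\rho-\rho')$.
\end{lemma}

\begin{pf}
Take smooth, compactly supported $B_\alpha\ge0$ that vanish on the boxes and are positive on the rest of a neighborhood of them. Use the static fields $MB_\alpha$. Switching them on costs no work, and switching them off costs nonpositive work. It remains to show that the terminal law tends to $\rho'$ as $M\to\infty$. By \eqref{eq:mom}, weak convergence suffices. As before, we may take $\rho$ bounded and $U$ compactly supported.

Put $\mu=\exp(-\lambda U-M\sum_iB_{\alpha_i}(x_i))$ and $f=\rho(t)/\mu$. Then $\sup_t\int f^2\mu$ and $\int_0^\tau\!\int|\nabla f|^2\mu$ are bounded uniformly in $M$. Let $\Omega\subset\mR^n$ be the union of the products of boxes. On $\Omega$ we have $\mu=e^{-\lambda U}$, while $\mu\to0$ boundedly on the rest of a neighborhood of $\Omega$. Test the equation $\mu\,\partial_tf=\nabla\cdot(\mu\nabla f)$ against smooth functions supported in that neighborhood. The integrals outside $\Omega$ tend to zero by Cauchy--Schwarz. Every weak limit of $f$ on $\Omega$ is therefore the unique weak solution of the Neumann problem. This solution has total mass one, so no mass remains outside $\Omega$.
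\end{pf}

\subsection{Reading the interaction force}\label{sec:query}
Fix for each species a finite set of points in $\mR^d$, called {\em stations}. Each species also has a finite set of {\em labels}, and each label $\ell$ is assigned a station $z(\ell)$. A particle has label $\ell$ when it lies in the box
\begin{equation}\label{eq:box}
z(\ell)+\frac s\lambda\,(I_\ell\times D_\ell).
\end{equation}
Here $I_\ell\subset[-1,1]$ is an interval, and the $D_\ell$ are disjoint cubes in $[-\theta,\theta]^{d-1}$, with $0<\theta<1$. All cubes $D_\ell$ used in a protocol have the same side, small enough for the largest label set that occurs. The number $s\in(0,1)$ will depend only on $U$ and the stations. We require that $4s\sqrt d$ be less than the distance between any two stations of a species, so that the layout is separated.

The boxes are {\em at rest} if every $I_\ell=[-\theta,\theta]$. For a law $P$ of the $N$ labels, let $\rho[P]$ be the density with label law $P$ that is uniform on each product of boxes at rest. Three operations on labels need no interaction. Each takes time $O(\lambda^{-2})$ and has kinetic terms $O(\theta^2)$.
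\begin{itemize}
\item {\em Averaging} takes any density carried by the boxes at rest, with label law $P$, to $\rho[P]$. Shrink all boxes by a factor $\varkappa$, relax, and expand them again, using time $\lambda^{-2}$ for each step. The Jacobian terms cancel. As $\varkappa\to0$, the relaxation makes the law uniform on each product of boxes, and its heat tends to zero.
\item A {\em draw} appends to the label $\ell$ of each particle an entry $\omega$ from a finite set, independently, with prescribed probabilities $p(\omega|\ell)>0$. Cut the box of $\ell$ into slabs of relative volumes $p(\omega|\ell)$, and move them onto the boxes of the labels $(\ell,\omega)$ at the same station. The Jacobian term is $\mE\sum_i\log p(\omega_i|\ell_i)$.
\item A {\em merge} is the inverse move, followed by averaging. It deletes $\omega$. Whatever the law of the labels, its Jacobian term is $-\mE\sum_i\log p(\omega_i|\ell_i)$.
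\end{itemize}

The fourth operation uses the interaction. If the particles are at the stations $z=(z_1,\dots,z_N)$, put
\[
F_i(z)=\frac{\partial U}{\partial x_i^1}(z).
\]
These numbers range over a finite set, whose elements we encode by distinct binary words of equal length. A {\em register} is a part of the label that holds one such word. Suppose that the station does not depend on a certain register. A {\em query} adds the word for $F_i(z)$ to that register of particle $i$, modulo $2$, for all $i$ at once. A query is its own inverse.

\begin{lemma}\label{lem:query}
There is a constant $C_Z$, depending only on $U$ and the stations, with the following property. For every $\eta\in(0,1/2)$ and integer $k\ge2$ there is $\theta\in(0,\eta]$ such that, for all $\lambda\ge1$, all label sets and all $P$, we have $\rho[P]\go{\tau}{q}\rho[P']$. Here $P'$ is within $\eta$, in total variation, of the image of $P$ under the query, and
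\[
\tau\le\frac{C_Z}{\lambda^2}\,k\,\log\frac1\eta\,\log\frac k\eta,\qquad q\le\eta+\frac{C_Z}{k}\log\frac1\eta .
\]
\end{lemma}

\begin{pf}
Constants in this proof depend only on $U$ and the stations. Let $K\ge1$ be an integer and let $\theta\le1/k$. A {\em slide} changes the intervals $I_\ell$ in \eqref{eq:box} by linear interpolation in $k$ equal steps. Each step is a move followed by a relaxation. Every move lasts $\lambda^{-2}$, and every relaxation lasts $C_1\lambda^{-2}\log(1/\theta)$, with $C_1$ chosen below. The procedure is as follows.
\begin{enumerate}
\item Slide all intervals from $[-\theta,\theta]$ to $[-1,1]$.
\item Repeat the following $K$ times. Cut each box into the halves with intervals $[-1,0]$ and $[0,1]$, and append the corresponding sign to the label. Move the halves sideways to the cubes $D$ of their new labels. Slide both intervals to $[-1,1]$.
\item Each label now contains $K$ signs. Multiply their mean by $-2/s$ and round to the nearest possible value of the $F_i$. Add the word for this value to the register. This permutes the labels at each station, and is done by a sideways move.
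\item Perform the moves of steps 2 and 1 backwards, with a relaxation after each step of a slide and after each joining of two halves. This deletes the signs. Finish by averaging.
\end{enumerate}
There are $O(Kk)$ moves. Each displaces the particles by $O(1/(k\lambda))$, so the kinetic terms total $O(K/k)$. At each stage all boxes have the same volume. The Jacobian terms are therefore deterministic, and they cancel.

To analyze the relaxations, let $\xi_i\in[-1,1]$ be the first coordinate of $\lambda(x_i-z_i)/s$. Let $V_z(\xi)$ be the change in $\lambda U$ when the first coordinate of each $z_i$ is increased by $s\xi_i/\lambda$. Uniformly in $\lambda\ge1$,
\begin{equation}\label{eq:V}
|V_z|+|\nabla V_z|\le C,\qquad V_z(\xi)=s\sum_iF_i(z)\xi_i+O(s^2),
\end{equation}
and on the boxes $\lambda U(x)=\lambda U(z)+V_z(\xi)+O(\theta)$. The stations $z$ do not change during the procedure.

We compare the procedure with an {\em ideal chain}. In it, at the start and in place of each relaxation, the position is resampled in its current product of boxes with density proportional to $e^{-V_z(\xi)}$. The heat of a relaxation is replaced by the decrease of $V_z$. Just before a resampling, the ideal law conditioned on a product of boxes has density at most $C$ times the uniform density. The sides of this product are $O(1/\lambda)$, and the oscillation of $\lambda U$ on it is bounded. The reflected diffusion thus has spectral gap at least $\lambda^2/C$ \cite{BGL14}. For $C_1$ large, a true relaxation applied to the ideal law differs from the resampling by $O(\theta)$ in total variation. By induction, the true and ideal laws differ by $O(Kk\theta)$ at every stage. Since $V_z$ is bounded, their total heats of relaxation differ by $O((Kk)^2\theta)$.

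Now condition the ideal chain on the initial labels. The sign vectors $b^1,\dots,b^K\in\{\pm1\}^N$ are independent. Each has the law of the signs of $\xi$ under the Gibbs density proportional to $e^{-V_z}$ on $[-1,1]^N$. Step 3 does not alter them. When the halves belonging to $b^m$ are joined, $\xi$ has the Gibbs law restricted to the orthant $b^m$. Averaging over $b^m$ gives the full Gibbs law, so the relaxation after a joining has mean heat zero.

Next condition also on the signs, and pair each slide with its reversal. Parametrize the products of intervals in the slide affinely by the unit cube. Let $V^0,\dots,V^k$ be the resulting potentials and $\mu^0,\dots,\mu^k$ their Gibbs laws. The $j$th forward step releases $\int V^j\,d(\mu^{j-1}-\mu^j)$ on average, and its reversal releases $\int V^{j-1}d(\mu^j-\mu^{j-1})$. By \eqref{eq:V}, both $\|V^j-V^{j-1}\|_\infty$ and the total variation of $\mu^j-\mu^{j-1}$ are $O(1/k)$. The sum of the two heats is therefore
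\[
\int(V^j-V^{j-1})\,d(\mu^{j-1}-\mu^j)=O(k^{-2}).
\]
Altogether, the procedure has heat $O(K/k+(Kk)^2\theta)$.

Finally, \eqref{eq:V} gives $\mE\,b_i^m=-sF_i(z)/2+O(s^2)$. Fix $s$ so small that $-(2/s)\mE\,b_i^m$ differs from $F_i(z)$ by less than a quarter of the least gap between the possible values. By Hoeffding's inequality, step 3 finds all the $F_i(z)$ correctly, except with probability $2Ne^{-K/C}$. The error in the label law is thus at most $2Ne^{-K/C}+CKk\theta$. The lemma follows on taking $K=\lceil C_2\log(1/\eta)\rceil$ and $\theta=\eta/(C_2K^2k^2)$ with $C_2$ large.
\end{pf}

\subsection{Exchanging information}\label{sec:comm}
Call two species, possibly equal, {\em adjacent} if an edge of the interaction graph joins particles of these species. For each adjacent ordered pair, the directions $e$ with $(e\cdot\nabla_y)\nabla_zu_{\alpha\alpha'}\equiv0$ form a proper subspace. After a rotation of $\mR^d$, made once and for all, we may assume that $\partial_{y^1}\nabla_zu_{\alpha\alpha'}\not\equiv0$ for all these pairs.

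\begin{lemma}\label{lem:generic}
For almost every placement of the stations, $z_i$ and $F_i(z)$ determine the number of particles at each station of every species adjacent to $\alpha_i$.
\end{lemma}

\begin{pf}
Let $n_y$ count the particles other than $i$ at the station $y$, and let $\alpha(y)$ be the species of that station. Then $F_i=\sum_yn_y\,\partial_1u_{\alpha_i\alpha(y)}(z_i,y)$, where $\partial_1$ differentiates the first coordinate of the first argument. Suppose that two possible count vectors $n,n'$ differ on a species adjacent to $\alpha_i$. They have the same total on that species, so they differ at two of its stations at least. One of these, say $y$, is not $z_i$. The gradient with respect to $y$ of the difference of the two values of $F_i$ is
\[
(n_y-n_y')\,\nabla_y\partial_1u_{\alpha_i\alpha(y)}(z_i,y)\not\equiv0 .
\]
The difference is thus a nonzero analytic function of the positions of the stations, and it vanishes only on a null set. There are finitely many such differences.
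\end{pf}

From now on the stations are placed as in Lemma \ref{lem:generic}. They are grouped in pairs, each consisting of a $0$-station and a $1$-station, and every label has a home pair. Its box normally rests at the $0$-station. In a {\em round}, each particle {\em displays} a bit computed from its label by moving to the corresponding station of its pair. A query is then made into a register on which the bit does not depend, and the particles move back. With exact queries, a round is its own inverse. We use a new register, initially zero, for every round.

With exact queries, one round tells every particle how many members of each adjacent species displayed $1$. A number known to all members of a species can be passed to an adjacent species by displaying its binary digits. The interaction graph is connected. Hence, after a number of rounds depending only on $N$, every particle knows how many members of every species displayed $1$ in the first round. Here ``knows'' means that the information is a function of its label. We call this procedure a {\em census}.

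If every particle holds a binary word of length $m$, then $Nm$ censuses tell all particles the multiset of words held by each species. Indeed, suppose that the multisets of prefixes of length $j$ are known. There are at most $N$ distinct prefixes. For each of them, in lexicographic order, take a census of the particles whose word begins with that prefix followed by $1$, and add idle censuses to make $N$ in all. This gives the prefixes of length $j+1$. This is the tree method of multiple-access communication \cite{Cap79}.

\subsection{The protocol}
We first discretize the states. Let $R\ge1$ and $1/a\ge1$ be integers, and put
\[
m_R=\int_{|x|>R}|x|^2(\rho_0+\rho_f)\,dx .
\]
Fix a smooth function $\psi_0:[0,\infty)\to[0,1)$ with $\psi_0(r)=r$ near zero and $e^{-Cr}\le\psi_0'(r)\le1$. Let $\psi(r)=r$ for $r\le R$ and $\psi(r)=R+\psi_0(r-R)$ for $r>R$. Let $\Gamma$ act on each particle by $y\mapsto\psi(|y|)y/|y|$. Under either $\rho_0$ or $\rho_f$,
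\begin{equation}\label{eq:Gamma}
\mE|\Gamma(x)-x|^2\le m_R,\qquad 0\le-\mE\log\det D\Gamma\le Cm_R .
\end{equation}
Formula \eqref{eq:move} also holds for $\Phi=\Gamma$. To see this, replace $\psi$ by $\psi+\chi_j(r-\psi)$, where $\chi_j$ increases smoothly from $0$ to $1$ on $[j,j+1]$. This does not increase the displacement or decrease the Jacobian. The linear interpolation from the identity now has a radial, compactly supported velocity, which is a gradient. Apply Lemma \ref{lem:flow} and let $j\to\infty$.

Let $\cC$ be the set of cubic {\em cells} of side $a$ that tile $[-R-1,R+1]^d$. Let $P_0,P_f$ be the laws on $\cC^N$ induced by $\Gamma_\#\rho_0,\Gamma_\#\rho_f$. Let $\rho_0^a,\rho_f^a$ be the corresponding densities that are constant on products of cells. For $\eta\in(0,1/2)$, put
\[
e_0=S(\rho_0^a)-S(\Gamma_\#\rho_0)=D(\Gamma_\#\rho_0\|\rho_0^a),\qquad
G=\log\frac{|\cC|}\eta,\qquad
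e_1=\sqrt{m_R}+a+R\sqrt{G\eta}.
\]
For fixed $R$, we have $e_0\to0$ as $a\to0$, by upper semicontinuity of the entropy.

Every label will contain a cell, which determines its home pair of stations. We use two arrangements. With {\em local stations}, each species has one pair in each cell, and the two stations of a pair are at most $a/G$ apart. With {\em global stations}, each species has a single pair, in the unit ball, that serves all cells.

\begin{prop}\label{prop:protocol}
Let $k\ge2$ be an integer and let $\lambda\ge1$. There are a time $t_q$ and a density $\hat\rho$ such that $\rho_0\go{t_q+t_*}{q}\hat\rho$ for every $t_*>0$, where
\begin{subequations}\label{eq:protocol}
\begin{align}
W_2(\hat\rho,\rho_f)&\le Ce_1,\qquad t_q\le C_Z\lambda^{-2}kG^2\log(k/\eta),\\
q&\le-\Delta S+\frac{L^2}{t_*}+e_0+C(m_R+G^3\eta)+\frac{C_ZG^2}{k}.
\end{align}
\end{subequations}
For local stations, $L=W_2(\rho_0,\rho_f)+Ce_1$. For global stations, $L=C(G+M+e_1)$, where $M^2=\int|x|^2(\rho_0+\rho_f)$. The constant $C$ depends only on $N,d$, and $C_Z$ depends only on $U$ and the stations.
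\end{prop}

\begin{pf}
By averaging, take an optimal coupling of $\rho_0,\rho_f$ that is invariant under simultaneous permutations within species. Let $\pi_*$ be the coupling of $P_0,P_f$ that it induces. Let $\pi$ be the mixture of $\pi_*$, with weight $1-\eta$, and the uniform law on $\cC^N\times\cC^N$. Then $\pi$ is invariant and $\pi\ge\eta|\cC|^{-2N}$. Denote its marginals by $\tilde P_0,\tilde P_f$. We number the particles in order of species.

{\em The encoder.} The following program starts from labels that consist of a cell $c_i$ and of registers set to zero.
\begin{enumerate}
\item Each particle draws a uniform {\em name} of $\lceil\log_2(1/\eta)\rceil$ bits. This is a standard way to break symmetry \cite{ItaRod90}.
\item The particles exchange their names and cells, as in Section \ref{sec:comm}. If the names are distinct, each particle can now list all particles in order of species and name. The first on the list is the {\em leader}.
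\item Each particle draws an element of $\cC^N$. The leader draws $c'$ from $\pi(c'|c)$, with both vectors written in the order of the list. The others draw uniformly, and their draws are never used.
\item The leader communicates $c'$ by one census for each binary digit.
\end{enumerate}
On labels that cannot arise in an exact run with distinct names, we complete the rules by displaying $0$ and drawing uniformly. There are at most $CG$ rounds. Each register has at most $CG$ bits, so there are at most $e^{CG^2}$ labels. Every probability in a draw is at least $e^{-CG}$.

Consider an exact run with distinct names. The {\em view} of a particle consists of the unordered table $\{(\alpha_j,\text{name}_j,c_j,c_j')\}_j$, its own name and, if it is not the leader, its unused draw. The final label determines the view, by construction. Conversely, the view determines the final label, because permuting particles within a species does not change the forces that are read.

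Form a second encoder by exchanging the roles of $c$ and $c'$, so that it starts from $c'$ and its leader draws from $\pi(c|c')$. It has the same label sets and, since $\pi>0$, the same possible views. For each species, map the final label of a view under the first encoder to its final label under the second. This map is injective, and we extend it to a permutation of all final labels.

{\em The transition.} We perform the following operations in order.
\begin{enumerate}
\item[(a)] Apply $\Gamma$. Move each cell onto the box at rest whose label is that cell with zero registers, and average.
\item[(b)] Run the first encoder, using Lemma \ref{lem:query} for the queries.
\item[(c)] Move the boxes according to the permutation just defined. In an exact run with distinct names, particle $i$ goes from the $0$-station of $c_i$ to that of $c_i'$.
\item[(d)] Run the second encoder backwards, repeating its rounds in reverse order and replacing its draws by merges.
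\item[(e)] Move each box whose registers are zero onto its cell. Move the other boxes onto equal slabs that tile one extra cell next to $[-R-1,R+1]^d$.
\end{enumerate}
Let $\hat\rho$ be the resulting density. We compare the labels with a reference run, which starts from $\tilde P_0$ and has exact queries. At every stage the two label laws are within $CG\eta$ in total variation. In the reference run the names are distinct except with probability at most $N^2\eta$. Given distinct names, $(c,c')$ has law $\pi$, by the invariance of $\pi$, and (d) ends with the cells $c_i'$ and zero registers. Therefore $\hat\rho$ is within $CG\eta$ of $\rho_f^a$ in total variation. Both are supported in a ball of radius $CR$. Together with \eqref{eq:Gamma}, this gives $W_2(\hat\rho,\rho_f)\le Ce_1$.

{\em Jacobian terms outside the queries.} The map $\Gamma$ contributes $S(\rho_0)-S(\Gamma_\#\rho_0)$. Moves between boxes at rest contribute nothing. The moves in (a) and (e) cancel, except when some register ends up nonzero. This event has probability at most $CG\eta$ and adds at most $CG^2$.

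In the reference run with distinct names, the terms for the names and for the unused draws cancel between (b) and (d). What remains is
\[
\log\pi(c'|c)-\log\pi(c|c')=\log\tilde P_f(c')-\log\tilde P_0(c).
\]
Its mean is the Shannon entropy of $\tilde P_0$ minus that of $\tilde P_f$, which equals $S(\rho_0^a)-S(\rho_f^a)+O(G\eta)$. The term of each draw or merge is bounded by $CG$. Returning to the actual label laws therefore changes the sum by $O(G^2\eta)$. By Jensen's inequality and \eqref{eq:Gamma}, $S(\rho_f^a)\ge S(\rho_f)-Cm_R$. These Jacobian terms thus total at most
\[
-\Delta S+e_0+C(m_R+G^3\eta).
\]

{\em Remaining heat and time.} Let $t_q$ be the total duration of the queries, draws, merges and averagings. Lemma \ref{lem:query} gives the stated bound on $t_q$. The heat of these operations that has not yet been counted is at most $CG\eta+C_ZG^2/k$.

There remain the kinetic terms of $\Gamma$, of the moves in (a), (c) and (e), and of the moves between the two stations of a pair. Define the length of such a move as its root mean square displacement. If the lengths have positive upper bounds with sum at most $L$, we divide the time $t_*$ in proportion to these bounds. The kinetic terms then total at most $L^2/t_*$.

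The length of $\Gamma$ is at most $\sqrt{m_R}$. With local stations, the moves within pairs have total length at most $CG\cdot a/G$, and the moves in (a) and (e) have length at most $Ce_1$. By the construction of $\pi$ and the comparison with the reference run, (c) has length at most $W_2(\rho_0,\rho_f)+Ce_1$. With global stations, the moves in (a) and (e) have length at most $C(1+M+e_1)$, and each of the other $O(G)$ moves has length at most $C$. This gives the two values of $L$.
\end{pf}

{\em Proof of Theorem \ref{thm:main}:} Use local stations. Choose $R$ to make $m_R$ small, then $a$ to make $a+e_0$ small, and then $\eta$ to make $R\sqrt{G\eta}+G^3\eta$ small. Now place the stations, which fixes $C_Z$, and choose $k$ to make $C_ZG^2/k$ small. None of these choices depends on $\lambda$ or $t_f$. Put $A=C_ZkG^2\log(k/\eta)$, and apply Proposition \ref{prop:protocol} with $t_*=t_f-t_q\ge t_f-A/\lambda^2$. Restoring the units gives \eqref{eq:main}. \hfill$\Box$

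\begin{remark}
The theorem is false for $d=1$. Take attractive springs, $U=\sum(x_i-x_j)^2$, summed over the edges of a graph, and independent initial positions. For any protocol and a small step size, each step of the Euler scheme for \eqref{eq:sde} is increasing in all positions and noise increments. By Harris' inequality and a passage to the limit, all covariances stay nonnegative. A target with a negative covariance cannot be approached.
\end{remark}

\section{The second law and optimal transport under one-body control}\label{sec:second}

Suppose first that the constant $\lambda$ may be chosen along with the fields, while $T$, $\mH_0$ and $\mH_f$ are fixed. The work of setting $\lambda$ is included in the boundary jumps. Let $\mmW_{\min}$ be the limit, as $\eps\to0$, of the infimum in Problem \ref{pro:main} over all $\lambda>0$ and all protocols.

\begin{thm}\label{thm:exact}
Let $d\ge2$ and $t_f>0$. The identity
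\[
\mmW_{\min}=\Delta\mmF+\frac1{t_f}W_2(\rho_0,\rho_f)^2
\]
holds for all symmetric states $\rho_0,\rho_f$ if and only if the interaction graph is connected.
\end{thm}

\begin{pf}
The lower bound follows from \eqref{eq:WQ}, \eqref{eq:diss} and the upper semicontinuity of $S$. For a connected graph, the upper bound follows from \eqref{eq:main} on letting $\lambda\to\infty$ and then $\eps\to0$.

If the graph is disconnected, the pair potentials between different components are sums of one-body terms. Components that start independent therefore remain so. A symmetric Gaussian state in which all particles are correlated cannot be approached from a product state, and $\mmW_{\min}=+\infty$.
\end{pf}

Thus a chain of distinguishable particles with nearest-neighbor springs is as efficient as a system with arbitrary $N$-body potentials. The same holds for identical particles with one pair potential in one common field. The delay in \eqref{eq:main} also vanishes as $T\to0$, with $\lambda$, $t_f$ and the states fixed. In that limit the Wasserstein bound is attained without any adjustment of the interaction.

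We turn to a fixed interaction at a fixed temperature. Letting $t_f\to\infty$ and then $\eps\to0$ in \eqref{eq:main} shows that the transition can be made with work arbitrarily close to $\Delta\mmF$. For regular states, the convergence is nearly as fast as under full control.

\begin{thm}\label{thm:rate}
Let $d\ge2$, let the interaction graph be connected, and fix $\lambda>0$ and $T>0$. Let $\rho_0,\rho_f$ be bounded symmetric states with finite Fisher information and finite third moments. There is a constant $C$ such that, for all large $t_f$, some protocol satisfies
\begin{equation}\label{eq:rate}
W_2(\rho(t_f),\rho_f)\le\frac C{t_f^2},\qquad \mmW\le\Delta\mmF+C\,\frac{\log^5t_f}{t_f}.
\end{equation}
Every protocol with this terminal accuracy has $\mmW\ge\Delta\mmF+W_2(\rho_0,\rho_f)^2/t_f-O(t_f^{-2})$.
\end{thm}

\begin{pf}
Rescale so that $k_B=T=\lambda=1$. We apply Proposition \ref{prop:protocol} with global stations, so that $C_Z$ does not depend on the other parameters. The third moments give $m_R\le C/R$.

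To estimate $e_0$, consider first the products of cells contained in $\{|x|\le R\}$. There $\Gamma_\#\rho_0=\rho_0$. By the logarithmic Sobolev inequality on a cube \cite{BGL14}, they contribute at most $Ca^2J(\rho_0)$ to $D(\Gamma_\#\rho_0\|\rho_0^a)$. The other products have total mass $p\le CR^{-3}$. By \eqref{eq:Gamma} and Jensen's inequality, they contribute at most
\[
p\log\|\rho_0\|_\infty+Cm_R+p\log\frac{(2R+2)^n}{p}\le\frac CR .
\]
Hence $e_0\le C(a^2+1/R)$. Now take
\[
R=\lceil t_f^4\rceil,\qquad 1/a=\lceil t_f^2\rceil,\qquad \eta=t_f^{-13},\qquad k=\lfloor c\,t_f/\log^3t_f\rfloor .
\]
Then $G\le C\log t_f$ and $e_1\le Ct_f^{-2}$. For a small constant $c$ we have $t_q\le t_f/2$. With $t_*=t_f-t_q$, \eqref{eq:protocol} gives
\[
q\le-\Delta S+C\,\frac{\log^2t_f}{t_f}+C\,\frac{\log^5t_f}{t_f}.
\]
Since $\nabla\mH_f$ grows at most linearly, the terminal error changes the mean of $\mH_f$ by $O(t_f^{-2})$. This proves \eqref{eq:rate}. The last assertion follows from \eqref{eq:diss} and from \eqref{eq:HWI} with $\rho=\rho_f$.
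\end{pf}

\section{The cost of creating correlations}\label{sec:converse}

The interaction is the only means by which the particles can become correlated, and its strength limits the rate at which they do so. Let $\rho^i$ be the marginal of particle $i$, and let
\[
I(\rho)=D(\rho\,\|\,\rho^1\otimes\cdots\otimes\rho^N)
\]
be the total correlation. The argument below uses the information balance for multipartite diffusions \cite{Hor15}; see \cite{NakIto21} for related Wasserstein bounds on subsystems. For us the essential feature is that the external fields drop out.

\begin{thm}\label{thm:converse}
Suppose that $|\lambda\nabla U|\le\kappa$ on $\mR^n$. Let a protocol take a state $\rho_0$ to $\rho_1=\rho(t_f)$, and suppose that $\Delta I=I(\rho_1)-I(\rho_0)>0$. Then
\begin{equation}\label{eq:converse}
t_f\ge\frac{4k_BT\,\Delta I}{\kappa^2},\qquad
\mmW_{\rm diss}\ge\frac1{t_f}\left[\sum_{i=1}^NW_2(\rho_0^i,\rho_1^i)^2+\Big(\frac{k_BT\,\Delta I}{\kappa}\Big)^2\right].
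\end{equation}
\end{thm}

\begin{pf}
Put $\bar v_i=\mE\{v_i|x_i\}$ and $\tilde v_i=v_i-\bar v_i$. The marginal $\rho^i(t)$ solves the continuity equation with velocity $\bar v_i$. With $X=\int_0^{t_f}\mE|\tilde v|^2dt$, orthogonality gives
\[
\mmW_{\rm diss}=X+\sum_i\int_0^{t_f}\mE|\bar v_i|^2dt\ge X+\frac1{t_f}\sum_iW_2(\rho_0^i,\rho_1^i)^2 .
\]
The vector $g_i=k_BT\,\nabla_i\log(\rho/\rho^i)$ has zero conditional mean given $x_i$. It differs from $-\tilde v_i-\lambda\nabla_iU$ by a function of $(t,x_i)$ alone. By \eqref{eq:diss}, both $\mE|v|^2$ and $J(\rho(t))$ are integrable in time, and so are their counterparts for the marginals. The chain rule for the entropy \cite[Chapter 10]{AGS08} therefore applies, and
\[
k_BT\,\frac{dI}{dt}=\sum_i\mE\{v_i\cdot g_i\}=\sum_i\mE\{\tilde v_i\cdot g_i\}=-\mE|\tilde v|^2-\lambda\,\mE\{\tilde v\cdot\nabla U\}.
\]
Integrating, we get $k_BT\Delta I\le\kappa\sqrt{t_fX}-X$. The right side is at most $\kappa^2t_f/4$, which gives the first inequality. It is also at most $\kappa\sqrt{t_fX}$, which gives the second.
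\end{pf}

Since $I$ is lower semicontinuous, these bounds persist when the target is approached in $W_2$. The first has the same dependence on $\lambda$ and $T$ as the delay in Theorem \ref{thm:main}. The second can be much stronger than \eqref{eq:diss}. For example, let two particles have standard Gaussian marginals. Let them start independent, and end with correlation $r\in(0,1)$ in each coordinate. Then
\[
W_2^2=2d\big(2-\sqrt{1+r}-\sqrt{1-r}\big),\qquad \Delta I=-\frac d2\log(1-r^2).
\]
As $r\to1$ the first quantity stays bounded and the second diverges. At fixed $\lambda$ and $T$, the coefficient of $1/t_f$ is therefore in general larger than $W_2^2$.

\section{Free terminal state}\label{sec:free}

Following \cite{SchSei07,CGT}, we now prescribe only the final Hamiltonian. The initial state need not be symmetric. Let $\bar\rho_0$ be its average over the permutations within species.

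\begin{thm}\label{thm:free}
Let $d\ge2$, let the interaction graph be connected, and let $\rho_0$ be any state. Suppose that $\mH_0,\mH_f$ are symmetric and that the Gibbs density $\rho_B\propto e^{-\mH_f/k_BT}$ is a state.
\begin{itemize}
\item[(i)] For fixed $t_f$, the infimum of the work over $\lambda$ and all protocols is
\[
\inf_\rho\Big\{\mmF(\rho;\mH_f)+\frac1{t_f}W_2(\bar\rho_0,\rho)^2\Big\}-\mmF(\bar\rho_0;\mH_0),
\]
where $\rho$ ranges over symmetric states.
\item[(ii)] For any fixed $\lambda>0$, the infimum of the work over all protocols tends to $\mmF(\rho_B;\mH_f)-\mmF(\bar\rho_0;\mH_0)$ as $t_f\to\infty$. In particular, if $\mH_0=\mH_f$, the supremum of the extracted work is $k_BT\,D(\bar\rho_0\|\rho_B)$.
\end{itemize}
\end{thm}

\begin{pf}
The work of a protocol is linear in the initial law and invariant under permutations within species. It is therefore the same for $\rho_0$ and for $\bar\rho_0$. Applying \eqref{eq:diss} to $\bar\rho_0$ gives both lower bounds, since $\rho_B$ minimizes $\mmF(\cdot\,;\mH_f)$. The upper bound in (i) is Theorem \ref{thm:exact}. The upper bound in (ii) follows from Theorem \ref{thm:main} with target $\rho_B$.
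\end{pf}

The expression in (i) is one step, of size $t_f/2$, of the Jordan--Kinderlehrer--Otto scheme \cite{JKO98}, as it is under full control \cite{CGT}. The value in (ii) is the symmetry bound of \cite{KW21}. For a connected system, the indistinguishability of the particles is thus the only obstacle to extracting work with external fields.

\subsection{Case study I: Erasing copies of a bit}
Let $g$ be a density on $\mR^d$ whose square root is smooth and compactly supported. Let $g_-,g_+$ be two translates of $g$ with disjoint supports. The state $\rho_0=\frac12(g_-^{\otimes N}+g_+^{\otimes N})$ stores $N$ copies of one bit, and $\rho_f=g_+^{\otimes N}$ is the erased memory.

If the particles do not interact, the heat is a sum of $N$ one-particle heats. By \eqref{eq:diss} it is at least $Nk_BT\log2$ in the limit of exact erasure. This is the loss studied in \cite{BMC18}. With any connected interaction in our class, however weak, Theorem \ref{thm:rate} gives
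\[
\mmQ\le k_BT\log2+O\big(t_f^{-1}\log^5t_f\big),
\]
which is Landauer's bound \cite{Lan61} for a single bit. The least heat in the quasi-static limit is therefore discontinuous at $\lambda=0$.

\subsection{Case study II: Gaussian states on a chain}
Take three distinguishable particles with springs between $1,2$ and between $2,3$. Let $\rho_0\ne\rho_f$ be Gaussian states, and suppose that the $(1,3)$ block of the inverse covariance of $\rho_0$ is not zero.

If the external fields are quadratic, we are in the linear setting of \cite{CGT}, with a stiffness matrix $Q(t)$ whose $(1,3)$ block vanishes. The state remains Gaussian, with covariance $\Sigma(t)$, and
\[
\mE|v|^2\ge\operatorname{tr}(\Lambda\Sigma\Lambda),\qquad \Lambda=k_BT\,\Sigma^{-1}-Q .
\]
The $(1,3)$ block of $\Lambda$ is that of $k_BT\Sigma^{-1}$. Hence there are $c>0$ and $0<r<W_2(\rho_0,\rho_f)/2$ such that $(\mE|v|^2)^{1/2}\ge c$ while $W_2(\rho(t),\rho_0)\le r$. The time integral of $(\mE|v|^2)^{1/2}$ up to the exit from this ball is at least $r$. It follows that $\mmW_{\rm diss}\ge cr$, however long the transition lasts.

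By Theorem \ref{thm:rate}, general external fields make the excess work tend to zero. Under full control, quadratic potentials are optimal for Gaussian states \cite{CGT}. Under one-body control they can be worse than general fields by an unbounded factor.

\section{Conclusion}
For smoothly interacting particles in two or more dimensions, with a connected interaction graph, external fields of unrestricted shape can carry out any transition between symmetric states with work arbitrarily close to the free energy difference. They also attain the finite-time Wasserstein bound in the limit of strong coupling or low temperature. The work is limited by the strength of the interaction, while its pairwise form and its sparsity impose no cost in these limits.

Several questions remain. At fixed coupling, there is a logarithmic gap between Theorems \ref{thm:rate} and \ref{thm:converse}, and we do not know the exact asymptotics of the least dissipation. Our assumptions exclude singular potentials such as hard cores. Finally, our protocols store information in very fine features of the field, and we have not estimated the resolution they need. It would be valuable to know how the least work depends on a bound on that resolution as $N$ grows.

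\end{document}
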